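\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[dvipsnames]{xcolor}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue!60!black,citecolor=blue!60!black,urlcolor=blue!60!black]{hyperref}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\T}{\top}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diag}{\operatorname{diag}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{The First Token Shifts a Power Iteration:\\ A Short Proof of Stable Off-Eigenvector Clusters\\ in Causal Self-Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
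Causal self-attention can bring a token to rest in a direction that is not an eigenvector of the value matrix. Yi (2026)
proved this with explicit examples, in every dimension and in both continuous and discrete time, and so refuted the
two-cluster conjecture of Karagodin, Polyanskiy and Rigollet (2024). We give a shorter proof of the whole theorem, exact
eigenvalues included. We delete the residual connection and follow ratios of coordinates. What remains is the power method
with a shift in one coordinate, so every multiplier but one is a quotient of two eigenvalues of the value matrix. The
attention flow and the residual updates are damped versions of this map. Stability in all dimensions and at all step sizes
therefore follows from the fact that a single number lies between $0$ and $1$. The same formulas show that the conjecture
fails for every value matrix with distinct positive eigenvalues, symmetric or not.
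\end{abstract}

\section{Introduction}\label{sec:intro}

A standard model of a deep transformer treats its tokens as interacting particles and asks where they gather as the depth
grows \citep{geshkovski2023emergence,geshkovski2025mathematical}. Suppose that attention is causal and that the value matrix
$V$ has distinct positive eigenvalues, with top unit eigenvector $\xi$. The first token then tends to $\pm\xi$ from almost
every starting point, and \citet[Conjecture~1]{karagodin2024clustering} predicted the same for all tokens, whatever the queries
and keys. \citet{nguyen2026two} obtained positive results under a block condition on the query--key product.

The main theorem of \citet[Thm.~3.1]{yi2026attention} shows that the prediction is false. It exhibits a hyperbolic sink at
which the second token is off the axis of $\xi$. The queries and keys can be tied and invertible, the dimension and the
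sequence length are arbitrary, and the sink survives discretization with any step size. Its proof, the only one we know,
draws on three auxiliary results: a matrix formula for the Jacobian of softmax attention in tangent frames, an angular
differential equation in the plane, and a linearization of the normalized update. The plane, the extra dimensions and
discrete time are then treated in turn. We show that one map accounts for all three.

\paragraph{Without the residual connection: a power iteration with one shift.} Send each token directly to the direction of
its attention output. When the first token is at $\xi$, the second moves by
\[
y\longmapsto\text{the direction of }V(y+w\xi),
\]
where $w=w(y)$ is the ratio of its two attention weights. For $w=0$ this is the power method. If we divide the
eigen-coordinates of $y$ by the \emph{second} one, the power method contracts every ratio except the one along $\xi$. That is
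also the only ratio the shift $w\xi$ affects, so only one derivative has to be computed.
\begin{itemize}[leftmargin=1.5em,itemsep=2pt]
\item \textbf{A short proof of Yi's theorem} (Theorem~\ref{thm:main}). We recover every assertion without differentiating a
softmax, a projection or a normalization. Yi's three score matrices lie on a line segment, which we treat at once. In
dimension $d\ge3$ the added entries of the score matrix may be arbitrary, and the discrete-time statement holds there too.
\item \textbf{All value matrices} (Theorem~\ref{thm:every}). As a by-product, every $V$ with distinct positive eigenvalues has
an off-eigenvector sink for suitable tied invertible queries and keys.
\end{itemize}

\paragraph{Relation to the proof of \citet{yi2026attention}.} The example is Yi's. Both proofs linearize, use the triangular
structure that causality provides, and end with the bounds $\frac12<\log2<\frac34$. The difference lies in the map that is
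linearized. Our choice makes the Jacobian formula (Lemma~2.2 there), the angular equation (Proposition~4.1) and the separate
transverse computation unnecessary. Yi's relation between the continuous and discrete spectra (Lemma~2.3) reappears as a
consequence of the identity \eqref{eq:damp} below. No result of that paper is used.

\paragraph{Organization.} Section~\ref{sec:setting} contains the model and our one lemma, and Section~\ref{sec:main} completes
the proof of the main theorem. Section~\ref{sec:every} gives the extension to all value matrices. Section~\ref{sec:discussion}
covers scope and sources.

\section{Setting and one tool}\label{sec:setting}

Fix $d\ge2$ and real $d\times d$ matrices $V$ (values) and $A=\beta Q^\T K$ (scores). For
$X=(x_1,\dots,x_n)\in(\Sph^{d-1})^n$, the attention weights and outputs are
\[
p_{ij}=\frac{e^{x_i^\T Ax_j}}{\sum_{k\le i}e^{x_i^\T Ax_k}}\quad(j\le i),\qquad h_i=\sum_{j\le i}p_{ij}Vx_j .
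\]
They define the causal self-attention flow
\begin{equation}\tag{CSA}\label{eq:csa}
\dot x_i=h_i-\ip{x_i}{h_i}x_i
\end{equation}
and, for $\eta>0$, the normalized residual update $\Psi_\eta:x_i\mapsto(x_i+\eta h_i)/\norm{x_i+\eta h_i}$. At an equilibrium
$h_i=\alpha_ix_i$ for scalars $\alpha_i$. We call it a \emph{hyperbolic sink} when the spectrum of the Jacobian of
\eqref{eq:csa}, computed in any chart, lies in the open left half-plane.

The only outside fact we need is the principle of linearized stability \citep[Chs.~6 and~10]{teschl2012ordinary}. A
hyperbolic sink of a $C^1$ vector field is asymptotically stable. So is a fixed point of a $C^1$ map whose \emph{multipliers}
(the eigenvalues of the derivative) have modulus less than $1$. In both cases the basin is an open neighbourhood of the point.

Let $X^\ast$ be an equilibrium with all $\alpha_i>0$, and choose linear functionals $\ell_i$ with $\ell_i(x_i^\ast)>0$. Near
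$X^\ast$ put
\[
z_i=\frac{x_i}{\ell_i(x_i)},\qquad T_i=\frac{h_i}{\ell_i(h_i)},\qquad \rho_i=\frac{\ell_i(h_i)}{\ell_i(x_i)}>0 .
\]
Since $x_i=z_i/\norm{z_i}$, affine coordinates for the points $z_i$ on the hyperplanes $\{\ell_i=1\}$ form a chart. In this
chart, $T:(z_i)\mapsto(T_i)$ is the attention map $x_i\mapsto h_i/\norm{h_i}$ with no residual connection.

\begin{lemma}[The residual connection only damps]\label{lem:damp}
Suppose that $DT$ is triangular at $X^\ast$. Then the Jacobian eigenvalues of \eqref{eq:csa} and the multipliers of
$\Psi_\eta$ at $X^\ast$ are, respectively,
\[
\alpha_i(m-1)\qquad\text{and}\qquad\frac{1+\eta\alpha_im}{1+\eta\alpha_i},
\]
where $m$ runs over the diagonal entries of $DT$ and $i$ is the token to which the entry belongs. If every $m$ lies in
$(-1,1)$, then $X^\ast$ is a hyperbolic sink and an attracting fixed point of every $\Psi_\eta$.
\end{lemma}

\begin{proof}
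In the quotient rule $\dot z_i=(\dot x_i-\ell_i(\dot x_i)z_i)/\ell_i(x_i)$, the radial term $\ip{x_i}{h_i}x_i$ cancels. Also,
$x_i+\eta h_i$ is a positive multiple of $z_i+\eta\rho_iT_i$. So the flow and the update are exactly
\begin{equation}\label{eq:damp}
\dot z_i=\rho_i\,(T_i-z_i),\qquad z_i\longmapsto z_i+\frac{\eta\rho_i}{1+\eta\rho_i}\,(T_i-z_i).
\end{equation}
At $X^\ast$ we have $T_i-z_i=0$, so in linearizing we may replace $\rho_i$ by its value $\alpha_i$. Both derivatives are then
triangular, with the stated diagonals. For $-1<m<1$ the first number is negative and the second lies strictly between $m$
and $1$.
\end{proof}

\section{One multiplier decides stability}\label{sec:main}

\begin{theorem}[Stable off-eigenvector clusters, after \citealp{yi2026attention}]\label{thm:main}
Let $d\ge2$ and $V=\diag(\lambda_1,\dots,\lambda_d)$ with $\lambda_1=8$, $\lambda_2=3$ and $0<\lambda_k<3$ for $k\ge3$. Let $A$
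be any real matrix whose upper left $2\times2$ block is
\[
A(a)=\diag\big(a,\ \tfrac{25}{9}\log2-4a\big),\qquad 0\le a\le\tfrac1{10},
\]
and let $q=-\frac45e_1+\frac35e_2$. Then $X^\ast=(e_1,q)$ is a hyperbolic sink of the two-token flow, with
$(p_{21},p_{22})=(\frac13,\frac23)$, $h_1=8e_1$ and $h_2=2q$. Its Jacobian eigenvalues are
\[
\lambda_k-8\quad(2\le k\le d),\qquad \tfrac23(\lambda_k-3)\quad(3\le k\le d),\qquad
\nu(a)=\tfrac65+\tfrac{216}{25}a-\tfrac{64}{15}\log2 .
\]
In addition:
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
\item If $a>0$ and $A$ extends $A(a)$ diagonally by positive entries, then $A$ is positive definite. It is thus realized by
$\beta=1$ and the invertible matrices $Q=K=A^{1/2}$.
\item For every $n\ge2$, a nonempty open set of initializations has $x_2(t)\to q$. The distances from $q$ to $-e_1$ and to
$e_1$ are $\sqrt{2/5}$ and $\sqrt{18/5}$.
\item $X^\ast$ is an attracting fixed point of $\Psi_\eta$ for all $\eta>0$.
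\end{enumerate}
\end{theorem}

\begin{proof}
Call the two tokens $u$ and $y$, with coordinates $u_k$ and $y_k$. Their outputs are
\begin{equation}\label{eq:h}
h_1=Vu,\qquad h_2=p_{22}\,V(y+wu),\qquad\text{where } w=\frac{p_{21}}{p_{22}}=e^{y^\T A(u-y)} .
\end{equation}

\emph{Equilibrium.} On the arc $u=e_1$, $y=ce_1+se_2$, $s=\sqrt{1-c^2}$, we have
\[
\log w=-\tfrac{25}{9}(1-c^2)\log2+a(1-c)(4+5c).
\]
At $c=-\frac45$ the last term vanishes, so $w=\frac12$ and $w'=dw/dc=\frac92a-\frac{20}9\log2$. The weights are therefore
$(\frac13,\frac23)$, and $h_1=8e_1$, $h_2=\frac23V(q+\frac12e_1)=2q$.

\emph{Multipliers.} Take $\ell_1(u)=u_1$ and $\ell_2(y)=y_2$. The factor $p_{22}$ cancels from ratios, and by \eqref{eq:h} the
map $T$ acts as
\begin{equation}\label{eq:T}
\frac{u_k}{u_1}\mapsto\frac{\lambda_k}{\lambda_1}\,\frac{u_k}{u_1}\quad(k\ge2),\qquad
\frac{y_k}{y_2}\mapsto\frac{\lambda_k}{\lambda_2}\,\frac{y_k}{y_2}\quad(k\ge3),\qquad
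\frac{y_1}{y_2}\mapsto\frac{\lambda_1}{\lambda_2}\Big(\frac{y_1}{y_2}+\frac{w}{y_2}\Big).
\end{equation}
The first formula holds throughout the chart, and the other two hold whenever $u=e_1$. With the coordinates in this order,
$DT$ is therefore lower triangular at $X^\ast$. Its diagonal consists of the numbers $\lambda_k/\lambda_1$ ($k\ge2$) and
$\lambda_k/\lambda_2$ ($k\ge3$), all in $(0,1)$, and the derivative $m$ of the last formula along the arc. As
$(c/s)'=s^{-3}$ and $(w/s)'=(cw+s^2w')s^{-3}$,
\begin{equation}\label{eq:m}
m=\frac{\lambda_1}{\lambda_2}\,\big(1+cw+s^2w'\big).
\end{equation}
At $X^\ast$ this is $m=\frac85+\frac{108}{25}a-\frac{32}{15}\log2$, and $\frac12<\log2<\frac34$ gives
\[
0<m<\tfrac85+\tfrac{54}{125}-\tfrac{16}{15}=\tfrac{362}{375}<1 .
\]

\emph{Conclusion.} Lemma~\ref{lem:damp} with $(\alpha_1,\alpha_2)=(8,2)$ yields the sink, (iii), and the listed eigenvalues,
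with $\nu(a)=2(m-1)$. Item (i) holds because $\frac{25}9\log2>\frac25\ge4a$. For (ii), later tokens do not influence the first
two, so we may take the basin of $X^\ast$ times $(\Sph^{d-1})^{n-2}$. Finally, $\norm{q\pm e_1}^2=2\mp\frac85$.
\end{proof}

\begin{remark}[Recovering the original statement]
The values $a=0,\ \frac1{10},\ \frac{\log2}9$ give the matrices $A_0,A_1,A_2$ of \citet[Thm.~3.1]{yi2026attention}. For $d=2$
the spectrum is then $-5$ together with, respectively,
\[
\tfrac65-\tfrac{64}{15}\log2,\qquad \tfrac{258}{125}-\tfrac{64}{15}\log2,\qquad \tfrac65-\tfrac{248}{75}\log2,
\]
as stated there. With distinct $\lambda_k$, items (i) and (ii) contradict the two-cluster conjecture for all $d,n\ge2$, with
tied invertible queries and keys.
\end{remark}

\section{Every value matrix admits an off-eigenvector sink}\label{sec:every}

Formulas \eqref{eq:T} and \eqref{eq:m} do not need orthogonal eigenvectors. For diagonal $V$ in the plane, off-axis sinks at
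every ratio of eigenvalues are already contained in \citet[Cor.~4.4]{yi2026attention}.

\begin{theorem}[All value matrices]\label{thm:every}
Let $V$ be a real matrix with eigenvalues $\lambda_1>\dots>\lambda_d>0$ and unit eigenvectors $\xi_1,\dots,\xi_d$. There are a
symmetric positive-definite $A$ and a unit vector $q$, not an eigenvector of $V$, such that $(\xi_1,q)$ is a hyperbolic sink of
\eqref{eq:csa} and an attracting fixed point of every $\Psi_\eta$.
\end{theorem}

\begin{proof}
Let $u_k,y_k$ now be coordinates in the basis $(\xi_k)$. Then \eqref{eq:T} holds for every $A$, with $\xi_1$ in place of
$e_1$. Write $\xi_2=\tau\xi_1+\sigma v$, where $v\perp\xi_1$ is a unit vector and $\sigma>0$. On the arc $u=\xi_1$,
$y=c\xi_1+sv$, $s=\sqrt{1-c^2}>0$, we have $y_1/y_2=\sigma c/s-\tau$ and $w/y_2=\sigma w/s$, so \eqref{eq:m} holds as well. A
point of the arc is fixed by $T$ exactly when $w=-ry_1$, where $r=1-\lambda_2/\lambda_1\in(0,1)$. Such a point is an
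equilibrium with $\alpha_1=\lambda_1$ and $\alpha_2=p_{22}\lambda_2$, and $y$ is not an eigenvector because $y_1<0<y_2$. By
Lemma~\ref{lem:damp} it suffices to find one with $-1<m<1$.

First take $A=b\,vv^\T$, so that $w=e^{-bs^2}$ and $s^2w'=-2cw\log w$. For $c$ close to $-1$ the number $-ry_1$ is close to
$r$, and we can choose $b=b(c)>0$ so that $w=-ry_1$ at this $c$. By \eqref{eq:m}, the multiplier of the resulting fixed point is
\[
m=\frac{1+cw(1-2\log w)}{1-r}\ \longrightarrow\ 1-\frac{2r\log(1/r)}{1-r}\qquad(c\to-1).
\]
The limit lies in $(-1,1)$, since $0<\log(1/r)<1/r-1$. Fix $c$ for which $-1<m<1$, and replace $A$ by the positive-definite
matrix $A+\varepsilon I$. As $m\ne1$, the implicit function theorem gives, for small $\varepsilon>0$, a nearby fixed point on
the arc whose multiplier is still in $(-1,1)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{What is and is not reproved.} Lemma~\ref{lem:damp} and Section~\ref{sec:main} form a complete proof of Theorem~3.1
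of \citet{yi2026attention}. We do not revisit the planar phase law, the three-cluster example or the consensus theorems of
that paper. Like the original, our argument is local and gives no estimate for the size of the basin. In
Theorem~\ref{thm:every} the score matrix depends on $V$, so the result says nothing about a prescribed choice such as $Q=K=I$.

\paragraph{Related work.} The ingredients have appeared before. \citet{li2026analogies} develop the analogy between attention
layers and the power method, in order to explain alignment with the principal eigenvector. Attention without a residual
connection is studied by \citet{dong2021attention} and \citet{wu2024role}. Dividing by a linear functional is the classical
gnomonic projection; see \citet{thunberg2018lifting} and the references there for its use in consensus on spheres, and
\citet{chen2025quantitative} for its use in attention dynamics. \citet[Lemma~B.1]{yi2026attention} divides by the component
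along a top eigenvector to prove consensus. That the transverse coordinates of a token compete in the order of their
eigenvalues, whatever the scores, is the hierarchical suppression mechanism of \citet{nguyen2026two}; the middle formula of
\eqref{eq:T} is an elementary instance. Our contribution is to apply these ideas to the off-axis sink, dividing the two tokens
by different eigen-coordinates so that its stability reduces to the single number \eqref{eq:m}.

\end{document}
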